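\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\GOE}{GOE}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arctanh}{arctanh}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of Sampling from the\\ Sherrington--Kirkpatrick Model up to Criticality}
\author{Claude}
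\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Du, Huang, Mohanty and Rajaraman that, for every $\beta<1$, simulated annealing with $O(N\log N)$ Glauber steps per temperature samples the Sherrington--Kirkpatrick model to any inverse polynomial accuracy.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $W\sim\GOE(N)$, normalized so that the entries have variance $1/N$ off the diagonal and $2/N$ on it. The Sherrington--Kirkpatrick (SK) model is the measure
\[
\mu_{\beta W}(\sigma)\propto\exp\Big(\frac\beta2\,\sigma^\top W\sigma\Big),\qquad \sigma\in\{\pm1\}^N .
\]
One step of \emph{Glauber dynamics} resamples a uniformly chosen spin given the others. \emph{Simulated annealing} starts from a uniformly random configuration, raises the inverse temperature from $0$ to $\beta$ in small increments, and runs Glauber dynamics after each increment. Our purpose is to give a simpler proof of the main theorem of Du, Huang, Mohanty and Rajaraman \cite{DHMR26}.

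\begin{theorem}\label{th:main}
Fix $0\le\beta<1$ and $a,c>0$. Run simulated annealing with inverse temperature gap $c/N$ and $O_{a,\beta}(N\log N)$ Glauber steps per temperature. For all large $N$, with probability at least $1-N^{-a}$ over $W$, the law $\widehat\mu$ of the output satisfies $d_{\mathrm{TV}}(\widehat\mu,\mu_{\beta W})\le N^{-a}$.
\end{theorem}

Let $\pi$ be a measure with Glauber kernel $P$ and Dirichlet form $\calE(f,f)=\E_\pi[f\,(f-Pf)]$. We say that $\pi$ satisfies a \emph{$(\rho,\eps)$-weak Poincar\'e inequality} if
\[
\Var_\pi[f]\le\rho\,\calE(f,f)+\eps\|f\|_\infty^2\qquad\text{for all }f .
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O_b(N^{-b})$ for every $b>0$. As in \cite{DHMR26}, Theorem~\ref{th:main} comes from a weak Poincar\'e inequality.

\begin{theorem}\label{th:wpi}
For every $\beta_*<1$ there is a constant $C_*\ge 1$ such that for every $b>0$, uniformly in $\beta\in[0,\beta_*]$, the measure $\mu_{\beta W}$ satisfies a $(C_*N,N^{-b})$-weak Poincar\'e inequality w.o.p.
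\end{theorem}

\subsection{Technical overview}

Write $\mu_{J,h}(\sigma)\propto\exp(\frac12\sigma^\top J\sigma+h\cdot\sigma)$. In the \emph{planted model} we draw independently a uniform $x\in\{\pm1\}^N$, a matrix $W\sim\GOE(N)$ and a Brownian motion $(B_t)$ in $\R^N$, and set
\begin{equation}\label{eq:planted}
J=\beta W+\frac{\beta^2}{N}xx^\top\ \text{ with its diagonal set to zero},\qquad h_t=tx+B_t .
\end{equation}
Then $\mu_t=\mu_{J,h_t}$ is the stochastic localization of $\mu_{J,0}$. Standard arguments reduce Theorem~\ref{th:wpi} to a bound on its covariance matrix $\Sigma_t$.

\begin{theorem}\label{th:cov}
For $\beta_*<1$ and $T<\infty$ there is a constant $L_*$ such that $\|\Sigma_t\|_{\op}\le L_*$ w.o.p.\ in the planted model, uniformly in $\beta\in[0,\beta_*]$ and $t\in[0,T]$.
\end{theorem}

This is where the difficulty lies. The mean $m$ of $\mu_{J,h}$ approximately solves the Thouless--Anderson--Palmer (TAP) equation $\calT(m)=h$ \cite{TAP77}, where
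\begin{equation}\label{eq:tap}
\calT(w)=\arctanh(w)-Jw+\beta^2\Big(1-\frac{|w|^2}{N}\Big)w,\qquad w\in(-1,1)^N .
\end{equation}
The proof in \cite{DHMR26} differentiates this equation in $h$ up to three times, and bootstraps estimates on cumulant tensors. We never differentiate the error $r=\calT(m)-h$. The argument has three steps.

\begin{enumerate}
\item A cavity computation gives $|r|^2\le C(1+\|\Sigma_t\|_F^2/N)$. Since this bound is \emph{relative} to the unknown covariance, it needs only crude overlap concentration, which has a half-page proof.
\item The Jacobian of $\calT$ is bounded below near $m$. Hence $m$ is a Lipschitz function of $h$, up to an additive error $O(|r|)$.
\item The mean is the drift of $h_t$. So $h_{t+1}-h_t$ is nearly a Lipschitz function of a Brownian motion. Its conditional covariance is exactly $\Sigma_t+\Id$, and the Gaussian Poincar\'e inequality gives
\[
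\|\Sigma_t\|_{\op}\lesssim1+\frac1N\,\E\Big[\int_t^{t+1}\|\Sigma_s\|_F^2\,ds\ \Big|\ J,h_t\Big].
\]
\end{enumerate}
The right side is at most $2$ for \emph{every} measure on the cube, because the integral is the quadratic variation of the mean, which is a martingale in $[-1,1]^N$. So no bootstrap is needed.

\subsection{Related work}

\parhead{Sampling from the SK model.}
Glauber dynamics was shown to mix rapidly for $\beta<1/4$ in \cite{EKZ22}, for $\beta<1/2$ in \cite{Wan26}, and slightly beyond in \cite{BLO26}. Sampling in Wasserstein distance for all $\beta<1$ is due to \cite{EMS22,Cel24}. We know of three analyses of Glauber dynamics in the whole range $\beta<1$.

The proof of Theorem~\ref{th:main} in \cite{DHMR26} combines its cumulant estimates with adaptations of three substantial results: sharp overlap concentration \cite{EKJ17}, local convexity of the TAP free energy \cite{Cel24}, and mixing in a strong field \cite{BER26}. Hou, Liu and Yu \cite{HLY26}, in a paper of over eighty pages, prove a weak Poincar\'e inequality with $\rho$ a large power of $N$. This gives polynomial time, but not the step count of Theorem~\ref{th:main}. OpenAI \cite{Ope26} proves a true spectral gap with probability $1-o(1)$, using uniform estimates for products of $J$ with adaptive diagonal matrices and the stability of all approximate TAP solutions. We do not recover a true gap.

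Our proof quotes no theorem about spin glasses or approximate message passing (AMP). Apart from textbook probability, its only input is the spectral condition of \cite{EKZ22}, applied to interaction matrices of norm at most $1/4$.

\parhead{Our techniques.}
The reduction to covariance bounds is that of \cite{CE22,HMRW24,DHMR26}, with planting as in \cite{EMS22}. The closest work to our proof of Theorem~\ref{th:cov} is \cite{HLY26}. Building on \cite{DLSS26}, they bound the TAP error at the true mean, deduce that the mean is Lipschitz up to an additive cost, and compare localization paths by Gr\"onwall's inequality. They also use stability under deletion of coordinates. Their error bound is $|r|^2=O(\log N)$, and it is later exponentiated. The new points here are the relative bound of Lemma~\ref{lem:residual}, and its conversion into a constant covariance bound through Lemma~\ref{lem:warmup} and the quadratic variation of the mean.

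The other parts are streamlined versions of known arguments. Section~\ref{sec:hessian} follows Celentano's use of the Sudakov--Fernique inequality after AMP \cite{Cel24}, with the Lagrange multipliers chosen in \cite{DHMR26}. We avoid state evolution by running Bolthausen's conditioning \cite{Bol14} in reverse, with orthogonal increments as in \cite{Mon19}. Overlap concentration is proved by the quadratic coupling of Guerra and Toninelli \cite{GT02}, applied to the overlap with the spike in the spirit of \cite{EK18}. At the end of the localization path we condition two replicas on their disagreement set. This device is used for correlation matrices in \cite{BER26}, and for weak Poincar\'e inequalities in other models in \cite{GS26}.

\parhead{Organization.}
Section~\ref{sec:prelims} derives Theorems~\ref{th:main} and~\ref{th:wpi} from Theorem~\ref{th:cov}. Section~\ref{sec:warmup} treats step 3 for a general measure. Section~\ref{sec:cov} proves Theorem~\ref{th:cov} and carries out step 1, and Section~\ref{sec:hessian} supplies the Jacobian bound of step 2. Appendix~\ref{app} contains two short deferred proofs.

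\section{Preliminaries}\label{sec:prelims}

\subsection{Notation and standard facts}

\begin{itemize}
\item All estimates are uniform over $\beta\in[0,\beta_*]$ and over $t$ in a bounded interval. Constants $C$ may depend on these ranges, but never on the exponent $b$ in ``w.o.p.'' We always take $N$ large.
\item We write $|\cdot|$ for the Euclidean norm and $\langle\cdot\rangle$ for a Gibbs average over independent replicas $\sigma^1,\sigma^2$. Their overlap is $R_{12}=\sigma^1\cdot\sigma^2/N$. Scalar functions act on vectors coordinatewise.
\item $X\prec Y$, or $X=O_\prec(Y)$, means that $|X|\le N^\theta Y$ w.o.p.\ for each $\theta>0$. Tensors are measured here in Frobenius norm. This holds whenever $|X|/Y$ has bounded moments of all orders.
\end{itemize}

By Markov's inequality, if an event holds w.o.p., then for each $b$ its conditional failure probability given any $\sigma$-field is at most $N^{-b}$ w.o.p. We use Gaussian concentration, the Gaussian Poincar\'e inequality and hypercontractivity freely, together with the following facts.

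\begin{fact}\label{fact:goe}
For $S\subseteq[N]$ and $s>0$, $\Pr[\|W_{SS}\|_{\op}>2\sqrt{|S|/N}+s]\le2e^{-Ns^2/4}$.
\end{fact}

\begin{fact}[Rosenthal]\label{fact:lln}
Let $p\ge2$. An average of $n$ independent variables with bounded $L^p$ norms differs from its mean by $O_p(n^{-1/2})$ in $L^p$.
\end{fact}

\begin{fact}[Sudakov--Fernique; see \cite{Vit00}]\label{fact:sf}
If two separable Gaussian processes satisfy $\E X_u=\E Y_u$ and $\Var[X_u-X_v]\le\Var[Y_u-Y_v]$ for all $u,v$, then $\E\sup X_u\le\E\sup Y_u$.
\end{fact}

\begin{fact}[{\cite[Theorem 1]{EKZ22}}]\label{fact:ekz}
If $0\preceq A$ and $\|A\|_{\op}<1$, then $\nu=\mu_{A,h}$ satisfies
$(1-\|A\|_{\op})\Var_\nu[f]\le\sum_i\E_\nu\Var[f\mid\sigma_{-i}]$ for all $f$.
\end{fact}

Let $\sigma^{\oplus i}$ be $\sigma$ with spin $i$ flipped, let $\Delta_if(\sigma)=f(\sigma)-f(\sigma^{\oplus i})$, and define
\[
\calD_\nu(f)=\frac12\sum_{\sigma,i}\min\{\nu(\sigma),\nu(\sigma^{\oplus i})\}\,\Delta_if(\sigma)^2 .
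\]
This is concave in $\nu$. Replacing $\min\{p,p'\}$ by $pp'/(p+p')$ gives $\sum_i\E_\nu\Var[f\mid\sigma_{-i}]=N\calE(f,f)$, so
\begin{equation}\label{eq:forms}
N\calE(f,f)\le\calD_\nu(f)\le2N\calE(f,f).
\end{equation}

\subsection{Simulated annealing}

The following argument is from \cite{HMRW24}.

\begin{proof}[Proof of Theorem~\ref{th:main} from Theorem~\ref{th:wpi}]
Let $\pi_0,\dots,\pi_M$ be the Gibbs measures along the schedule, so that $\pi_0$ is uniform and $M=\lceil\beta N/c\rceil$. Put $\beta_*=\beta$, $b=2a+4$ and $\rho=C_*N$. W.o.p., $\|W\|_{\op}\le3$ and every $\pi_j$ satisfies a $(\rho,N^{-b})$-weak Poincar\'e inequality.

Let $P$ be the Glauber kernel of $\pi_j$. The density of $\pi_{j-1}P^n$ with respect to $\pi_j$ is $f_n=P^nf_0$, and $\|f_n\|_\infty\le\|f_0\|_\infty\le e^{3c}$. Since $P$ is an average of orthogonal projections, $P^2\preceq P$. Thus
\[
\Var[f_{n+1}]\le\Var[f_n]-\calE(f_n,f_n)\le(1-\rho^{-1})\Var[f_n]+\rho^{-1}N^{-b}e^{6c}.
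\]
For $n=\lceil b\rho\log N\rceil$ we get $\Var[f_n]\le2e^{6c}N^{-b}$, so $d_{\mathrm{TV}}(\pi_{j-1}P^n,\pi_j)\le e^{3c}N^{-b/2}$. Markov kernels contract total variation, so the final error is at most $Me^{3c}N^{-b/2}\le N^{-a}$.
\end{proof}

\subsection{Stochastic localization}

Let $\mu$ be any measure on $\{\pm1\}^N$. Write $m(h)$ and $\Sigma(h)$ for the mean and covariance of its tilt by $e^{h\cdot\sigma}$. Draw $x\sim\mu$, set $h_t=tx+B_t$, and let $(\calF_t)$ be the filtration of $(h_t)$. By Bayes' rule, the law $\mu_t$ of $x$ given $\calF_t$ is the tilt by $h_t$. This process is stochastic localization \cite{Eld13,EM22}. The classical filtering equations state that for an $(\calF_t)$-Brownian motion $\widetilde B$ and every $f$,
\begin{equation}\label{eq:filter}
dh_t=m(h_t)\,dt+d\widetilde B_t,\qquad d\,\E_{\mu_t}[f]=\Cov_{\mu_t}(f,\sigma)\cdot d\widetilde B_t .
\end{equation}
In particular $dm(h_t)=\Sigma_t\,d\widetilde B_t$ with $\Sigma_t=\Sigma(h_t)$, and It\^o's isometry gives
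\begin{equation}\label{eq:budget}
\E\Big[\int_t^{t+1}\|\Sigma_s\|_F^2\,ds\ \Big|\ \calF_t\Big]=\E\big[|m(h_{t+1})|^2\mid\calF_t\big]-|m(h_t)|^2\le N .
\end{equation}
Consider the case of one uniform spin, and let $Z\sim\mathcal N(0,1)$. Then
\[
\psi(t):=\E\tanh(t+\sqrt tZ)=\E[x\tanh h_t]=\E\tanh^2h_t ,
\]
and the same isometry shows $\psi'(t)=\E\Sigma_t^2\in[0,1]$. So for $\beta<1$ there is a unique $q=q(\beta,t)\in[0,1]$ with
\begin{equation}\label{eq:q}
q=\psi(t+\beta^2q).
\end{equation}

In the planted model \eqref{eq:planted}, Bayes' rule shows that $x$ has law $\mu_{J,0}$ given $J$. All of the above therefore applies conditionally on $J$. In particular, given $(J,h_t)$, the spike $x$ is one more replica from $\mu_t$.

We need two further lemmas, both proved in Appendix~\ref{app}. The \emph{null model} is $J=\beta W$ with its diagonal set to zero. The diagonal has no effect on the Gibbs measure.

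\begin{lemma}[Planting]\label{lem:planting}
A property of $J$ that holds w.o.p.\ in the planted model holds w.o.p.\ in the null model.
\end{lemma}

\begin{lemma}[Endpoint]\label{lem:endpoint}
Let $A$ be symmetric, with $\|A_{SS}\|_{\op}\le1/8$ whenever $|S|\le\theta N$. Then for every field $h$ and every $f$, the measure $\nu=\mu_{A,h}$ satisfies
\[
\Var_\nu[f]\le4\calD_\nu(f)+2\|f\|_\infty^2\cdot\nu^{\otimes2}\big[\sigma^1\text{ and }\sigma^2\text{ differ at more than }\theta N\text{ sites}\big].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:wpi} from Theorem~\ref{th:cov}]
By Fact~\ref{fact:goe} with $s=1/16$ and a union bound, there is an absolute constant $\theta>0$ for which $A=\beta W$ satisfies the hypothesis of Lemma~\ref{lem:endpoint} w.o.p. Choose $T$ with $\Pr[Z>\sqrt T]\le\theta/4$. For a fixed $J$, localize $\mu=\mu_{J,0}$ and set
\[
p(J)=\int_0^T\Pr\big[\|\Sigma_t\|_{\op}>L_*\big]\,dt .
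\]
By Theorem~\ref{th:cov} and Markov's inequality, $p(J)\le N^{-b-2}$ w.o.p.\ in the planted model. By Lemma~\ref{lem:planting} this also holds in the null model. Fix a $W$ with both properties.

Let $V(t)=\E\Var_{\mu_t}[f]$. We have $|\Cov_{\mu_t}(f,\sigma)|^2\le\|\Sigma_t\|_{\op}\Var_{\mu_t}[f]$ and $\|\Sigma_t\|_{\op}\le N$. So \eqref{eq:filter} gives
\[
V'(t)=-\E|\Cov_{\mu_t}(f,\sigma)|^2\ge-L_*V(t)-N\|f\|_\infty^2\Pr\big[\|\Sigma_t\|_{\op}>L_*\big].
\]
Integrating, $\Var_\mu[f]\le e^{L_*T}\big(V(T)+N^{-b-1}\|f\|_\infty^2\big)$.

For $\sigma\sim\mu_T$, the pair $(\sigma,h_T)$ has the law of $(x,h_T)$. So the number of sites where $\sigma$ differs from $\operatorname{sign}(h_T)$ is binomial with mean at most $\theta N/4$. Two replicas therefore differ at more than $\theta N$ sites with probability $e^{-\Omega(N)}$. By Lemma~\ref{lem:endpoint}, concavity of $\calD$, and \eqref{eq:forms},
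\[
V(T)\le4\calD_\mu(f)+e^{-\Omega(N)}\|f\|_\infty^2\le8N\calE(f,f)+e^{-\Omega(N)}\|f\|_\infty^2 .
\]
The theorem follows with $C_*=8e^{L_*T}$.
\end{proof}

\section{Warmup: Covariance bounds from a nearly Lipschitz mean}\label{sec:warmup}

Since $\Sigma=\nabla m$, a Lipschitz mean has bounded covariance. The next lemma shows that along the localization path this implication survives an additive error. It holds for any measure $\mu$ on the cube.

\begin{lemma}\label{lem:warmup}
Let $(s,h)\mapsto\xi_s(h)\ge0$ be bounded and measurable. Suppose that
\begin{equation}\label{eq:nearlip}
|m(h)-m(h')|\le L|h-h'|+\xi_s(h)+\xi_s(h')
\end{equation}
for all $s\in[t,t+1]$ and $h,h'\in\R^N$. Then
\[
\|\Sigma_t\|_{\op}\le2e^{2L}\Big(1+\E\Big[\int_t^{t+1}\xi_s(h_s)^2\,ds\ \Big|\ \calF_t\Big]\Big).
\]
\end{lemma}

\begin{proof}
Condition on $\calF_t$ and fix a unit vector $u$. For a continuous path $\omega:[t,t+1]\to\R^N$ starting at $0$, let $y$ solve $y_s=h_t+\omega_s+\int_t^sm(y_v)\,dv$. The solution is unique because $m$ is $N$-Lipschitz. Put
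\[
\Phi(\omega)=u\cdot y_{t+1},\qquad D(\omega)=\int_t^{t+1}\xi_s(y_s)\,ds .
\]
When $\omega$ is a Brownian motion, $y$ has the conditional law of $(h_s)$ by \eqref{eq:filter}. Since $h_{t+1}-h_t=x+(B_{t+1}-B_t)$, we get $\Var[\Phi]=u^\top\Sigma_tu+1$.

By \eqref{eq:nearlip} and Gr\"onwall's inequality,
\[
|\Phi(\omega)-\Phi(\omega')|\le e^L\Big(\sup_s|\omega_s-\omega'_s|+D(\omega)+D(\omega')\Big).
\]
Hence the function
\[
\widetilde\Phi(\omega)=\inf_{\omega'}\Big\{\Phi(\omega')+e^L\sup_s|\omega_s-\omega'_s|+e^LD(\omega')\Big\}
\]
satisfies $|\widetilde\Phi-\Phi|\le e^LD$. It is $e^L$-Lipschitz in the supremum norm, and so also in the Cameron--Martin norm. The Gaussian Poincar\'e inequality gives $\Var[\widetilde\Phi]\le e^{2L}$. Thus $\Var[\Phi]\le2e^{2L}(1+\E D^2)$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\section{High-probability covariance bounds along the localization path}\label{sec:cov}

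We now work in the planted model at a fixed time $t$. Write $h=h_t$, and let $m$ and $\Sigma$ be the mean and covariance of $\mu_{J,h}$. The Jacobian of the map \eqref{eq:tap} is the TAP Hessian
\[
K(w)=\diag\Big(\frac1{1-w_i^2}\Big)-J+\beta^2\Big(1-\frac{|w|^2}N\Big)\Id-\frac{2\beta^2}Nww^\top .
\]
Theorem~\ref{th:cov} rests on two estimates.

\begin{lemma}[TAP residual]\label{lem:residual}
W.o.p., $r=\calT(m)-h$ satisfies $|r|\le C\big(1+\|\Sigma\|_F/\sqrt N\big)$.
\end{lemma}

\begin{lemma}[TAP Hessian]\label{lem:hessian}
There are constants $\gamma,\eps,L_0>0$ and a measurable map $\widehat m=\widehat m_t(J,h)$, which is $L_0$-Lipschitz in $h$ whenever $\|J\|_{\op}\le4$, such that w.o.p.:
\begin{enumerate}
\item[(a)] $|m-\widehat m|\le\eps\sqrt N$;
\item[(b)] $K(w)\succeq\gamma\,\Id$ for all $w\in(-1,1)^N$ with $|w-\widehat m|\le2\eps\sqrt N$.
\end{enumerate}
\end{lemma}

We first show how they combine.

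\begin{proof}[Proof of Theorem~\ref{th:cov}]
Condition on a $J$ with $\|J\|_{\op}\le4$, which holds w.o.p. Let $G_s$ be the set of fields for which the conclusions of both lemmas hold at time $s$. Take $h,h'\in G_s$.

If $L_0|h-h'|\le\eps\sqrt N$, then $m(h)$ and $m(h')$ both lie within $2\eps\sqrt N$ of $\widehat m_s(J,h)$. Integrating $K$ along the segment between them gives
\[
\gamma|m(h)-m(h')|\le|\calT(m(h))-\calT(m(h'))|\le|h-h'|+|r(h)|+|r(h')| .
\]
Otherwise, $|m(h)-m(h')|\le2\sqrt N\le(2L_0/\eps)|h-h'|$. Consequently \eqref{eq:nearlip} holds for all pairs of fields, with a constant $L$ and
\[
\xi_s(h)=C\big(1+\|\Sigma(h)\|_F/\sqrt N\big)+2\sqrt N\,\mathbf 1\{h\notin G_s\}.
\]
Lemma~\ref{lem:warmup} and \eqref{eq:budget} now give
\[
\|\Sigma_t\|_{\op}\le C+CN\int_t^{t+1}\Pr[h_s\notin G_s\mid J,\calF_t]\,ds .
\]
The integral has expectation $O_b(N^{-b})$ for every $b$, so it is at most $1/N$ w.o.p.
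\end{proof}

The rest of this section proves Lemma~\ref{lem:residual}.

\subsection{Overlap concentration}

\begin{lemma}\label{lem:overlap}
With $q$ as in \eqref{eq:q}, we have $|R_{12}-q|\le N^{-1/5}$ w.o.p.\ over the disorder and the replicas.
\end{lemma}

\begin{proof}
Let $R_{1\star}=\sigma^1\cdot x/N$, which has the same law as $R_{12}$. For $s\in[0,1]$ and an independent standard Gaussian vector $g$, let
\begin{align*}
H_s(\sigma)&=\frac{\beta\sqrt s}2\sigma^\top W\sigma+\frac{s\beta^2}{2N}(\sigma\cdot x)^2+\Big(h+(1-s)\beta^2q\,x+\beta\sqrt{(1-s)q}\,g\Big)\cdot\sigma,\\
\varphi(s,\lambda)&=\E\log\sum_\sigma\exp\Big(H_s(\sigma)+\lambda N\Big(\frac{\sigma\cdot x}N-q\Big)^2\Big).
\end{align*}
Gaussian integration by parts gives, with $c_0=\beta^2N\big((1-q)^2-2q^2\big)/4$,
\[
\partial_s\varphi=c_0-\frac{\beta^2N}4\E\langle(R_{12}-q)^2\rangle+\frac{\beta^2N}2\E\langle(R_{1\star}-q)^2\rangle,
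\qquad
\partial_\lambda\varphi=N\,\E\langle(R_{1\star}-q)^2\rangle .
\]
At $\lambda=0$ the system is a planted model, so the two expectations in $\partial_s\varphi$ agree and $\partial_s\varphi(s,0)\ge c_0$. For every $\lambda$, we have $\frac d{ds}\varphi\big(s,\lambda+(1-s)\beta^2/2\big)\le c_0$. Take $\lambda=(1-\beta^2)/4$ and $\lambda'=\lambda+\beta^2/2<1/2$. Integrating in $s$ and using Jensen's inequality,
\[
\varphi(1,\lambda)-\varphi(1,0)\le\varphi(0,\lambda')-\varphi(0,0)\le\log\E\big\langle e^{\lambda'N(R_{1\star}-q)^2}\big\rangle_{H_0}\le-\tfrac12\log(1-2\lambda').
\]
For the last step, note that under $\E\langle\cdot\rangle_{H_0}$ the $\sigma_ix_i$ are independent signs with mean $\psi(t+\beta^2q)=q$. So $\sqrt N(R_{1\star}-q)$ is $1$-subgaussian.

We have shown that $\log\langle e^{\lambda N(R_{1\star}-q)^2}\rangle$ has mean $O(1)$ in the original model. Given $x$, it is an $O(\sqrt N)$-Lipschitz function of standard Gaussians, and its law does not depend on $x$. So it is at most $N^{0.55}$ w.o.p. In that case the Gibbs probability of $|R_{1\star}-q|>N^{-1/5}$ is at most $\exp(N^{0.55}-\lambda N^{0.6})$.
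\end{proof}

Averaging over one or both replicas shows that w.o.p.
\begin{equation}\label{eq:msq}
\Big|\frac{\sigma^1\cdot m}N-q\Big|\le2N^{-1/5},\qquad\Big|\frac{|m|^2}N-q\Big|\le2N^{-1/5}.
\end{equation}
Set $\delta=N^{-1/6}$. Consider a measure on at most $N$ spins with mean $m'$, and put $y=(\sigma-m')/\sqrt N$. Call the measure \emph{concentrated} if two replicas satisfy
\[
|y^1\cdot y^2|\le\delta,\qquad|m'\cdot y^1|\le\delta\sqrt N,\qquad|m'\cdot y^2|\le\delta\sqrt N
\]
except with probability $N^{-10}$. For $A\subseteq[N]$ with $|A|\le N/2$, let $\mu^A$ be the Gibbs measure with the spins in $A$ deleted. It is a planted model on $N-|A|$ spins at inverse temperature $\beta\sqrt{1-|A|/N}$. By Lemma~\ref{lem:overlap} and \eqref{eq:msq}, it is concentrated w.o.p.

\subsection{Adding one spin}

Let $\Sigma^A$ be the covariance of $\mu^A$, padded with zeros, and let
\[
\tau_A=\|\Sigma^A\|_F/N+N^{-1/2}.
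\]
Let $J_i$ be the $i$th column of $J$. On symmetric matrices $Q$ whose $i$th row vanishes, define the norm
\[
X_i(Q)=\Big|J_i^\top QJ_i-\frac{\beta^2}N\Tr Q\Big|+\frac{|QJ_i|}{\sqrt N}+\frac{\|Q\|_F}N .
\]
Given $x$, the off-diagonal part of $J_i$ is $\beta(Z+\zeta)/\sqrt N$, with $Z$ standard Gaussian and $|\zeta|\le1$. The density of $Z+\zeta$ with respect to $Z$ has second moment at most $e$. By Cauchy--Schwarz, \emph{we may ignore the shift $\zeta$} in proving moment bounds and w.o.p.\ statements about one column. In particular, for a fixed $Q$, standard Gaussian moment bounds give
\begin{equation}\label{eq:Xmoments}
\E[X_i(Q)^p\mid x]^{1/p}\le C_p\|Q\|_F/N .
\end{equation}

\begin{lemma}\label{lem:cavity}
Let $i\in A$ and $|A|\le N/2$. W.o.p.:
\begin{enumerate}
\item[(a)] $\|\Sigma^{A\setminus\{i\}}-\Sigma^A\|_F\le N^{-1/15}\cdot N\tau_A$;
\item[(b)] $|r_i|\le C\big(X_i(\Sigma^{\{i\}})+N^{-1/2}\big)$.
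\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $x$ and on $\mu^A$, which we may assume concentrated. Write $\langle\cdot\rangle$, $m'$ and $\Sigma'$ for its average, mean and covariance. Put $\tau=\tau_A$ and $y=(\sigma-m')/\sqrt N$, so $|y|\le2$. Let $g$ be the restriction of $J_i$ to $[N]\setminus A$. As explained above, we may take $g=\beta Z/\sqrt N$. Define
\[
\kappa=\frac{\beta^2}N\Tr\Sigma',\qquad
\ell=-\frac{\beta^2\,m'\cdot y}{\sqrt N},\qquad
\omega_s=e^{s\beta Z\cdot y-s^2\kappa/2},\qquad
\Omega(s)=\langle\omega_s\rangle .
\]
Adding spin $i$ with value $s=\pm1$ reweights $\mu^A$ by $\omega_s/\Omega(s)$. Note that $|\ell|\le2$, $\langle\ell\rangle=0$, and
\begin{equation}\label{eq:second}
\langle yy^\top\rangle=\Sigma'/N\preceq\tau\,\Id,\qquad
\langle\ell^2\rangle\le\tau,\qquad
\langle(y^1\cdot y^2)^2\rangle=\|\Sigma'\|_F^2/N^2\le\tau^2 .
\end{equation}
The last identity and concentration give $\tau\le2\delta$.

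\smallskip\noindent\emph{Step 1: Hermite expansion.}
Because the spins are signs, $\beta^2|y|^2=\kappa+2\ell$. Let $\mathrm{He}_k(Z)$ be the $k$th Hermite tensor, and let brackets denote contraction. The Hermite generating function gives, for complex $|s|\le2$,
\begin{equation}\label{eq:hermite}
\langle y^{\otimes j}\omega_s\rangle=\sum_{k\ge0}\frac{(s\beta)^k}{k!}M_{j+k}[\mathrm{He}_k(Z)],\qquad M_n=\langle y^{\otimes n}e^{s^2\ell}\rangle .
\end{equation}
We claim that, in Frobenius norm,
\begin{equation}\label{eq:tensors}
\begin{aligned}
M_0&=1+O(\tau), & M_1&=-s^2\beta^2N^{-3/2}\Sigma'm'+O(\delta\tau),\\
M_2&=\Sigma'/N+O(\delta\tau),\qquad & M_n&=O(2^n\sqrt\delta\,\tau)\quad\text{for }n\ge3 .
\end{aligned}
\end{equation}
In checking this, the exceptional event of probability $N^{-10}$ is negligible since $\tau\ge N^{-1/2}$. For $M_0$ and $M_1$, expand $e^{s^2\ell}=1+s^2\ell+O(\ell^2)$, and use \eqref{eq:second} together with
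\[
|\langle yF\rangle|^2\le\tau\langle|F|^2\rangle,\qquad\langle\ell^4\rangle=O(\delta^2\tau).
\]
For the others, use $\|\langle y^{\otimes n}F\rangle\|_F^2=\langle(y^1\cdot y^2)^nF(y^1)\overline{F(y^2)}\rangle$. With $n=2$ and $F=e^{s^2\ell}-1$, this is $O(\delta^2\tau^2)$. With $n\ge3$ and $F=e^{s^2\ell}$, it is $O(4^n\langle|y^1\cdot y^2|^3\rangle)=O(4^n\delta\tau^2)$.

By hypercontractivity, $M[\mathrm{He}_k(Z)]$ has $L^p$ norm at most $p^{k/2}\sqrt{k!}\,\|M\|_F$. So the bounds \eqref{eq:tensors} can be summed in \eqref{eq:hermite}. Up to errors of $L^p$ norm $O_p(\sqrt\delta\,\tau)$,
\begin{align*}
\Omega(s)&\simeq M_0(s)-\frac{s^3\beta^2}N\,g^\top\Sigma'm'+\frac{s^2}2\big(g^\top\Sigma'g-\kappa\big),\\
\langle y\omega_s\rangle&\simeq-\frac{s^2\beta^2}{N^{3/2}}\Sigma'm'+\frac s{\sqrt N}\Sigma'g,
\qquad\qquad
\langle yy^\top\omega_s\rangle\simeq\frac{\Sigma'}N .
\end{align*}
The error in the first line and $M_0(s)-1$ are analytic in $s$. By Cauchy's formula on $|s|=2$, their derivatives at $s=\pm1$ obey the same bounds as they do. Thus w.o.p., for $s=\pm1$,
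\begin{equation}\label{eq:cavity}
|\Omega(s)-1|+|\partial_s\Omega(s)|+|\langle y\omega_s\rangle|\le C\big(X_i(\Sigma')+N^{-1/2}\big)\prec\tau,
\qquad
\langle yy^\top\omega_s\rangle-\frac{\Sigma'}N\prec\sqrt\delta\,\tau .
\end{equation}
In particular, $\Omega(\pm1)=1+o(1)$.

\smallskip\noindent\emph{Step 2: the covariance.}
Under $\mu^{A\setminus\{i\}}$, let $p_s$ be the probability that $\sigma_i=s$. Let $y_s=\langle y\omega_s\rangle/\Omega(s)$ and $\bar y=\sum_sp_sy_s$. On the sites outside $A$, the new mean is $m'+\sqrt N\bar y$, and the new covariance is
\[
N\Big(\sum_{s=\pm1}p_s\frac{\langle yy^\top\omega_s\rangle}{\Omega(s)}-\bar y\bar y^\top\Big)=\Sigma'+O_\prec\big(N\sqrt\delta\,\tau+N\tau^2\big).
\]
The new row has norm at most $1+2\sqrt N\max_s|y_s|\prec\sqrt N\tau$. Since $\tau\le2\delta$ and $\sqrt\delta=N^{-1/12}$, this proves (a).

\smallskip\noindent\emph{Step 3: the residual.}
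Let $A=\{i\}$, and put
\[
\phi(s)=\log\langle e^{sg\cdot\sigma}\rangle=s\,g\cdot m'+s^2\kappa/2+\log\Omega(s).
\]
Conditioning on $\sigma_i$ gives $\arctanh(m_i)-h_i=\frac12(\phi(1)-\phi(-1))$ and $(Jm)_i=\sum_sp_s\,\partial_s\phi(s)$. Also $N-|m|^2=\Tr\Sigma$. Therefore
\[
r_i=\frac12\log\frac{\Omega(1)}{\Omega(-1)}-\sum_{s=\pm1}p_s\frac{\partial_s\Omega(s)}{\Omega(s)}+\frac{\beta^2m_i}N\big(\Tr\Sigma-\Tr\Sigma'\big).
\]
Finally, $|\Tr\Sigma-\Tr\Sigma'|\le1+\big||m_{-i}|^2-|m'|^2\big|\le1+2N|\bar y|$. So (b) follows from \eqref{eq:cavity}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:residual}}

Bounding each $r_i$ separately would lose a factor $N^{o(1)}$. To avoid this we average over blocks. Let $n=\lceil N^{1/30}\rceil$, and partition $[N]$ into blocks $I$ with $n\le|I|\le2n$. Put $\tau=\tau_\emptyset$.

Fix $i\in I$. Delete the spins of $I$ one at a time, starting with $i$, and apply Lemma~\ref{lem:cavity}(a) to each deletion. W.o.p., each step changes $\tau_A$ by a factor $1+O(N^{-1/15})$. So every $\tau_A$ along the way is at most $2\tau$, and
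\[
\|\Sigma^{\{i\}}-\Sigma^I\|_F\le CN^{-1/30}\cdot N\tau .
\]
Both matrices are independent of $J_i$ given $x$. By \eqref{eq:Xmoments}, $X_i(\Sigma^{\{i\}}-\Sigma^I)\le\tau$ w.o.p. Lemma~\ref{lem:cavity}(b) and the triangle inequality then give
\[
|r_i|\le C\big(X_i(\Sigma^I)+\tau\big)\qquad\text{w.o.p.}
\]
Given $x$ and $\Sigma^I$, the variables $X_i(\Sigma^I)$ for $i\in I$ are independent, since they involve only the entries $J_{ij}$ with $j\notin I$. By \eqref{eq:Xmoments} and Fact~\ref{fact:lln}, $\sum_{i\in I}X_i(\Sigma^I)^2\le C|I|\tau_I^2$ w.o.p. Summing over the blocks yields $|r|^2\le CN\tau^2$, which is the claim. \qed

\section{Lower bounds for the TAP Hessian}\label{sec:hessian}

We now prove Lemma~\ref{lem:hessian}. Write $(u,v)=u\cdot v/N$ and $\|u\|=|u|/\sqrt N$. We write $X\approx Y$ if, for each fixed $\theta>0$, the difference has size at most $\theta$ w.o.p. Vectors are measured in $\|\cdot\|$ and matrices in operator norm.

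\subsection{Approximating the mean}

Let $\alpha>0$ be a small constant, to be fixed at the end, and set $\eps=2\alpha/\sqrt{1-\beta_*^2}$. Define
\[
q_{-1}=0,\qquad q_j=\psi(t+\beta^2q_{j-1}),\qquad a_j=\sqrt{q_j-q_{j-1}}\qquad(j\ge0).
\]
The $q_j$ are nondecreasing and at most $q$. Let $k\ge0$ be the first index with $a_k\le\alpha$. Then $k\le\alpha^{-2}$, and $a_j>\alpha$ for $j<k$. This makes everything below uniform in $\beta$ and $t$, including at $t=0$. Since $\psi$ is $1$-Lipschitz, $q-q_k\le\beta^2(q-q_k+a_k^2)$, and so
\begin{equation}\label{eq:qk}
0\le q-q_k\le\eps^2/4 .
\end{equation}

We first build idealized AMP iterates, and then build $W$ from them. Let $g^0,\dots,g^k$ be standard Gaussian vectors, independent of each other and of $(x,h)$. Set $m^{-1}=0$ and
\[
z^0=h,\qquad z^{j+1}=z^j+\beta^2a_j^2\,x+\beta a_j\,g^j\quad(j<k),\qquad m^j=\tanh z^j .
\]
The $N$ coordinates of these vectors are i.i.d. Each coordinate of $(z^j)_j$ is a one-spin localization process, observed at the times $t+\beta^2q_{j-1}$. So each coordinate of $(m^j)_j$ is a martingale, with $\E(m_i^j)^2=\E[x_im_i^j]=q_j$.

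For $0\le j<k$ let $d^j=(m^j-m^{j-1})/a_j$. By Fact~\ref{fact:lln}, $(d^i,d^j)\approx\mathbf 1\{i=j\}$ and $(x,d^j)\approx a_j$. Gram--Schmidt, completed arbitrarily in degenerate cases, gives vectors $e^j\approx d^j$ that are exactly orthonormal for $(\cdot,\cdot)$. The vector $e^j$ depends only on $x,h,g^0,\dots,g^{j-1}$.

Let $P_j$ project onto the orthogonal complement of $e^0,\dots,e^j$, with $P_{-1}=\Id$, and let $P=P_{k-1}$. Take fresh independent $W'\sim\GOE(N)$ and $\zeta_j\sim\mathcal N(0,2/N)$, and define
\[
W=\frac1N\sum_{j<k}\Big(e^j(P_jg^j)^\top+(P_jg^j)(e^j)^\top+\zeta_j\,e^j(e^j)^\top\Big)+PW'P .
\]
Given $x,h,g^0,\dots,g^{j-1}$, the terms of index at least $j$, together with $PW'P$, sum to a GOE matrix compressed to the range of $P_{j-1}$. This follows by downward induction on $j$: by rotation invariance, the $j$th term supplies exactly the row and column in direction $e^j$. At $j=0$ we find that $W\sim\GOE(N)$ is independent of $(x,h)$. We may therefore use this $W$ in \eqref{eq:planted}.

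Since $g^j$ is independent of $e^0,\dots,e^j$, we have $P_jg^j\approx g^j$. The $\zeta_j$ and the deleted diagonal are negligible, so
\begin{equation}\label{eq:Jrep}
J\approx\frac{\beta^2}Nxx^\top+\frac\beta N\sum_{j<k}\big(e^j(g^j)^\top+g^j(e^j)^\top\big)+\beta PW'P .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:hessian}(a)]
By Fact~\ref{fact:lln}, $(g^i,e^j)\approx b_{ij}:=\E(g^i,d^j)$. Here $|b_{ij}|\le1$, and $b_{ij}=0$ for $i\ge j$. Applying \eqref{eq:Jrep} to $e^j$ gives $Jd^j\approx\beta^2a_jx+\beta g^j+\beta\sum_{i<j}b_{ij}d^i$. Equivalently,
\[
z^{j+1}\approx z^j+a_j\Big(Jd^j-\beta\sum_{i<j}b_{ij}d^i\Big).
\]
The right side is a function of $J$ and $z^0,\dots,z^j$ alone, and is $O_\alpha(1)$-Lipschitz in the latter when $\|J\|_{\op}\le4$. Run this recursion with equality for $k$ steps starting from $h$, and let $\widehat m$ be $\tanh$ of the result. By induction, $\widehat m$ is $O_\alpha(1)$-Lipschitz in $h$ and $\widehat m\approx m^k$.

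Thus $\|\widehat m\|^2\approx q_k$ and $(x,\widehat m)\approx q_k$. Since $\widehat m$ is a bounded function of $(J,h)$, also $(m,\widehat m)=\E[(x,\widehat m)\mid J,h]\approx q_k$. By \eqref{eq:msq}, $\|m\|^2\approx q$. Hence $\|m-\widehat m\|^2\approx q-q_k$, and \eqref{eq:qk} gives the claim.
\end{proof}

\subsection{The Gaussian comparison}

\begin{proof}[Proof of Lemma~\ref{lem:hessian}(b)]
Let $u$ range over $\|u\|=1$, and $w\in(-1,1)^N$ over $\|w-m^k\|\le3\eps$. Since $\widehat m\approx m^k$, it suffices to show that $\sup_{u,w}\,-(u,K(w)u)\le-\gamma$ w.o.p. All constants in $O(\cdot)$ below are absolute.

\smallskip\noindent\emph{Step 1: removing $W'$.}
By \eqref{eq:Jrep}, uniformly in $u$ and $w$, we have $-(u,K(w)u)\approx\beta(Pu,W'Pu)+U(u,w)$, where
\[
U(u,w)=2\beta\sum_{j<k}(e^j,u)(g^j,u)+\beta^2(x,u)^2+2\beta^2(w,u)^2-\beta^2(1-\|w\|^2)-\Big(u,\frac u{1-w^2}\Big).
\]
Condition on $x,h,g^0,\dots,g^{k-1}$. This fixes $P$, $U$ and the range of $(u,w)$. Compare the processes $v\mapsto(v,W'v)$ and $v\mapsto2\|v\|(g^k,v)$. The variance of the increment of the second between $v$ and $v'$ exceeds that of the first by
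\[
\frac2N\Big[\big(\|v\|^2-\|v'\|^2\big)^2+2\big(\|v\|\|v'\|-(v,v')\big)^2\Big]\ge0 .
\]
By Fact~\ref{fact:sf}, replacing $(Pu,W'Pu)$ with $2\|Pu\|(g^k,Pu)$ can only increase the expected supremum. Both suprema are $O(N^{-1/2})$-Lipschitz in standard Gaussians, so each is within $\eps$ of its conditional mean w.o.p. Also $(g^k,Pu)\approx(g^k,u)$ uniformly in $u$.

Let $c_j=(e^j,u)$ for $j<k$ and $c_k=\|Pu\|$, so that $\sum_jc_j^2=1$. Put
\[
G=\sum_{j\le k}c_jg^j,\qquad\eta=(x,u),\qquad\rho=\sum_{j<k}a_jc_j .
\]
Then $|\eta|,|\rho|\le1$ and $\rho\approx(m^{k-1},u)$. Since $\|m^k-m^{k-1}\|\approx a_k\le\eps$, both $(m^k,u)$ and $(w,u)$ equal $\rho+O(\eps)$ w.o.p. Likewise $\|w\|^2=q_k+O(\eps)$. Up to $O(\eps)$, it remains to bound the supremum of
\[
\mathcal J=2\beta(G,u)+\beta^2\eta^2+2\beta^2\rho^2-\beta^2(1-q_k)-\Big(u,\frac u{1-w^2}\Big).
\]

\smallskip\noindent\emph{Step 2: completing the square.}
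Define
\[
Y=\beta G+\beta^2\eta\,x+\beta^2(2\rho-\eta)\,m^k,\qquad D=\rho^2+(\eta-\rho)^2 .
\]
The first three terms of $\mathcal J$ sum to $2(Y,u)-\beta^2D+O(\eps)$. For each coordinate and $0<p\le1$,
\[
2Y_iu_i-\frac{u_i^2}p=pY_i^2-\frac{(u_i-pY_i)^2}p\le pY_i^2-(u_i-pY_i)^2 .
\]
Take $p=1-w_i^2$, average over $i$, and use $\|u-(1-w^2)Y\|\ge1-\|Y\|$. This gives
\begin{equation}\label{eq:square}
\mathcal J\le(1-w^2,Y^2)-\beta^2(1-q_k)-\beta^2D-(1-\|Y\|)_+^2+O(\eps).
\end{equation}

\smallskip\noindent\emph{Step 3: a scalar computation.}
Regard $(c,\eta)$ as free parameters with $|c|=1$ and $|\eta|\le1$. The quantities $\|G\|^2$, $\|Y^2\|^2$ and $(1-(m^k)^2,Y^2)$ are polynomials in these parameters, whose finitely many coefficients are i.i.d.\ averages. By Fact~\ref{fact:lln}, each is $\approx$ its expectation, uniformly in the parameters. In particular $\|G\|\approx1$ and $\|Y^2\|=O(1)$. So replacing $w$ by $m^k$ in \eqref{eq:square} costs $O(\eps)$.

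To compute the expectation, look at one coordinate, and take $x=1$ by symmetry. Write
\[
z=z^k,\qquad S=\tanh z,\qquad v=1-S^2,\qquad f=\eta+(2\rho-\eta)S,
\]
so that $Y=\beta G+\beta^2f$. The pair $(G,z)$ is Gaussian, with $G$ standard and $\Cov(G,z)=\beta\rho$. As functions of $z$, we have $v'=-2Sv$, $v''=4S^2v-2v^2$ and $f'=(2\rho-\eta)v$. Gaussian integration by parts gives
\begin{align*}
\E[vY^2]&=\beta^2\E v+\beta^4\,\E\big[\rho^2v''+2\rho(vf)'+vf^2\big]\\
&=\beta^2(1-q_k)+\beta^4\,\E\big[\eta^2v(1-S)^2+(2\rho^2-2\rho\eta)v^2\big].
\end{align*}
For uniform $x$, the quantities $S$ and $v$ are the conditional mean and variance of $x$ given $z$. So, by symmetry again, $\E[v(1-S)^2]=\E[v(x-S)^2]=\E v^2$. Therefore
\[
\E[vY^2]=\beta^2(1-q_k)+\beta^4D\,\E v^2\le\beta^2(1-q_k)+\beta^4D .
\]

Put $d=\beta\sqrt D$. Since $|\eta|+|2\rho-\eta|\le2\sqrt D$, we have $\|Y\|\le\beta+2d+O(\eps)$. Now \eqref{eq:square} becomes
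\[
\mathcal J\le-(1-\beta^2)d^2-(1-\beta-2d)_+^2+O(\eps)\le-\frac{(1-\beta)^3}{16}+O(\eps).
\]
The last step uses the first term if $d\ge(1-\beta)/4$, and the second otherwise. Taking $\alpha$ small in terms of $\beta_*$ proves the claim with $\gamma=(1-\beta_*)^3/20$.
\end{proof}

\appendix

\section{Two loose ends}\label{app}

\subsection{Proof of Lemma~\ref{lem:planting}}

This is Talagrand's lower tail argument for the partition function \cite[Section 11.2]{Tal11}. Let $\Pr_0$ and $\E_0$ refer to the null model. The planted law of $J$ has density
\[
\Lambda=2^{-N}e^{-\beta^2(N-1)/4}\sum_\sigma e^{\sigma^\top J\sigma/2}
\]
with respect to the null law. For any event $E$, we have $\Pr_0[E]\le N\Pr[E]+\Pr_0[\Lambda<1/N]$. So it suffices to show that $\Lambda\ge1/N$ w.o.p.\ in the null model.

Let $R$ be the average of $N$ independent uniform signs. Since $\beta\le\beta_*<1$, there is a constant $L$ with
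\[
\E_0\big[\Lambda^2\langle1+NR_{12}^2\rangle\big]=\E\big[(1+NR^2)e^{\beta^2(NR^2-1)/2}\big]\le L .
\]
By the Paley--Zygmund and Markov inequalities, the event
\[
\mathcal A=\{\Lambda\ge1/2,\ N\langle R_{12}^2\rangle\le32L^2\}
\]
has null probability at least $\frac1{4L}-\frac1{8L}=\frac1{8L}$. View $\log\Lambda$ as a function of the standard Gaussians $(\sqrt NW_{ij})_{i<j}$. It is convex, and on $\mathcal A$,
\[
|\nabla\log\Lambda|^2=\frac{\beta^2}N\sum_{i<j}\langle\sigma_i\sigma_j\rangle^2\le\frac N2\langle R_{12}^2\rangle\le16L^2 .
\]
Hence $\log\Lambda\ge-\log2-4L\operatorname{dist}(\cdot,\mathcal A)$ everywhere. Gaussian concentration now gives $\Pr_0[\Lambda<1/N]\le e^{-\Omega(\log^2N)}$. \qed

\subsection{Proof of Lemma~\ref{lem:endpoint}}

Let $\sigma,\sigma'$ be independent samples from $\nu$, and let $F=f(\sigma)-f(\sigma')$. Then $\Var_\nu[f]=\frac12\E F^2$. Let $S$ be the set of sites where they differ. The event $|S|>\theta N$ accounts for the last term in the lemma, since $F^2\le4\|f\|_\infty^2$.

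Now condition on an $S$ with $|S|\le\theta N$, and on the common spins outside it. Since $\sigma'_S=-\sigma_S$, all terms linear in $\sigma_S$ cancel from the joint weight, and $\sigma_S$ has law $\nu_S=\mu_{2A_{SS},0}$. The function $F$ is odd in $\sigma_S$, so its conditional mean is zero. Adding $\frac14\Id$ to $2A_{SS}$ leaves $\nu_S$ unchanged and puts the spectrum in $[0,\frac12]$. By Fact~\ref{fact:ekz} and \eqref{eq:forms} on the cube $\{\pm1\}^S$, the conditional mean of $F^2$ is at most $2\calD_{\nu_S}(F)$. Averaging over the conditioning,
\begin{align*}
\E\big[F^2;\,|S|\le\theta N\big]
&\le\sum_{\sigma,\sigma',i}\min\big\{\nu(\sigma)\nu(\sigma'),\ \nu(\sigma^{\oplus i})\nu(\sigma'^{\oplus i})\big\}\big(\Delta_if(\sigma)-\Delta_if(\sigma')\big)^2\\
&\le4\sum_{\sigma,i}\Delta_if(\sigma)^2\sum_{\sigma'}\min\big\{\nu(\sigma)\nu(\sigma'),\ \nu(\sigma^{\oplus i})\nu(\sigma'^{\oplus i})\big\}.
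\end{align*}
The inner sum is at most $\min\{\nu(\sigma),\nu(\sigma^{\oplus i})\}$. So the right side is at most $8\calD_\nu(f)$, as required. \qed

\end{document}
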